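# A Short Proof of the Convergence Rate of the Concave-Convex Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concave-Convex Procedure (CCCP) is a standard solver for the d.c. (difference of convex functions) programs that arise in training nonconvex support vector machines (SVMs). Yen, Peng, Wang and Lin showed that it converges at least linearly to a stationary point when the domain is polyhedral, the nonsmooth parts are piecewise-linear, and the smooth part is strictly convex quadratic. Their proof rests on the convergence theory and error bound for coordinate gradient descent. We obtain the theorem from one chain of inequalities, which says that a CCCP step does at least as well as every feasible point with the same active pieces as the current iterate. It follows that the iterates are eventually constant. Finite termination is classical when the subgradients are selected from a finite set. The present proof needs no selection rule, duality, error bound or strict descent estimate.

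## 1 Introduction

Let $u,v:\mathbb{R}^n\to\mathbb{R}$ be convex, and let $\Omega\subseteq\mathbb{R}^n$ be a nonempty set defined by convex inequalities and affine equations. We study the d.c. program

$$\min_{x\in\Omega}\quad f(x)=u(x)-v(x). \tag{1}$$

The Concave-Convex Procedure [2], a form of the d.c. algorithm of [3], generates the iterates

$$x^{t+1}\in\underset{x\in\Omega}{\operatorname{argmin}}\quad u(x)-(s^t)^Tx,\qquad s^t\in\partial v(x^t). \tag{2}$$

We allow any subgradient $s^t$ at any iteration. Since $x^1$ is always feasible, we may assume $x^0\in\Omega$.

A point $x^*\in\Omega$ is *stationary* for (1) if it minimizes $u(x)-s^Tx$ over $\Omega$ for some $s\in\partial v(x^*)$. This is the usual condition $0\in\partial u(x^*)-\partial v(x^*)+N_\Omega(x^*)$, where $N_\Omega$ is the normal cone, and it is the notion obtained in [1].¹

In several learning problems, including ramp-loss and transductive SVMs [4], the function $v$ is piecewise-linear. Yen, Peng, Wang and Lin [1, Theorem 3.3] established linear convergence for such $v$ when $\Omega$ is polyhedral and $u$ is a strictly convex quadratic plus a convex piecewise-linear function.² They write (2) as an alternating minimization and replace one of its subproblems by an equivalent quadratic program. They then apply three theorems of Tseng and Yun [5], which supply global convergence, an error bound and a rate. Later work derives rates for wider classes of d.c. programs from Łojasiewicz-type inequalities [6, 7].

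The closest earlier argument, and the simplest we know, is the finite convergence proof of Pham Dinh and Le Thi [3] for polyhedral d.c. programs. Collobert et al. [4] use the same reasoning for SVMs, and Huong, Huyen and Yen [8] give related results in infinite dimensions. The argument fixes a subgradient rule with finite range, deduces that only finitely many iterates can occur, and excludes cycles by strict descent. It is already short, and it covers both rules described in [1], which take one active slope or the average of the active slopes. It does not cover (2) in general, because a single kink of $v$ offers a continuum of subproblems.

In this paper, we replace those three steps by one: we show that the infimum of $f$ over the current *cell* of $v$ never increases. For rules with finite range the saving over [3] is modest, and the conclusion is not new. The same few lines, however, cover every run of (2), for which we know of no earlier elementary proof. We take the weighted form of the surrogate from [1]. The idea of attaching an optimal value to each of finitely many faces comes from termination proofs for active-set methods, such as Wolfe's [9]. Here these values are never computed and need not be attained.

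## 2 Concave-Convex Procedure as Descent over Cells

This section records the one property of CCCP that the proof uses: its majorization function agrees with $f$ on a whole cell.

Write the convex piecewise-linear function $v$ and its active set as

$$v(x)=\max_{1\le i\le m}\,(a_i^Tx+b_i),\qquad S(x)=\{i:\ a_i^Tx+b_i=v(x)\}.$$

Two points of $\Omega$ belong to the same *cell* if they have the same active set. This partitions $\Omega$ into fewer than $2^m$ cells. Let $C_t$ be the cell containing $x^t$.

We use the textbook formula $\partial v(x)=\operatorname{conv}\{a_i: i\in S(x)\}$ [10, Chapter D]. It gives $s^t=\sum_{i\in S(x^t)}d_i^ta_i$ with nonnegative weights $d_i^t$ summing to one. Up to an additive constant, the objective of (2) is therefore

$$g_t(x)=u(x)-\sum_{i\in S(x^t)}d_i^t\,(a_i^Tx+b_i). \tag{3}$$

Each affine piece in this sum is at most $v$ everywhere and equals $v$ on $C_t$. Hence

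$$f\le g_t\ \text{ on }\Omega,\qquad f=g_t\ \text{ on }C_t. \tag{4}$$

## 3 Convergence Theorem

**Lemma 3.1.** *If $v$ is convex piecewise-linear, then in every run of (2) there is a $T$ such that $x^t$ minimizes $g_t$ over $\Omega$ for all $t\ge T$.*

*Proof.* Put $\mu_t=\inf_{C_t}f$. Since $x^{t+1}$ lies in $C_{t+1}$ and minimizes $g_t$ over $\Omega$, (4) gives

$$\mu_{t+1}\ \le\ f(x^{t+1})\ \le\ g_t(x^{t+1})\ \le\ \inf_{C_t}g_t\ =\ \mu_t. \tag{5}$$

There are finitely many cells, so the nonincreasing sequence $\mu_t$ takes finitely many values and is eventually equal to a constant $\mu$. From then on, every term of (5) equals $\mu$. Thus, for all large $t$,

$$g_t(x^t)=f(x^t)=\mu=g_t(x^{t+1})=\min_\Omega g_t.\qquad\square$$

The main theorem of [1] follows, together with finite termination.

**Theorem 3.2.** *Let $u$ be the sum of a strictly convex quadratic and a convex piecewise-linear function, let $v$ be convex piecewise-linear, and let $\Omega$ be a nonempty polyhedron. For every starting point and every choice of subgradients, the iteration (2) is well defined, and there are a stationary point $x^*$ of (1) and an index $T$ such that $x^t=x^*$ for all $t\ge T$. In particular, CCCP converges to $x^*$ at least linearly.*

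*Proof.* Each $g_t$ is a strictly convex quadratic plus a convex piecewise-linear function, so it is continuous, coercive and strictly convex. It therefore has exactly one minimizer on the closed convex set $\Omega$, namely $x^{t+1}$. By Lemma 3.1, $x^t$ is also a minimizer for $t\ge T$. Hence $x^t=x^T=:x^*$ for all $t\ge T$. This point is stationary, since it solves (2) for a subgradient of $v$ at $x^*$.

For any $\rho\in(0,1)$, taking $M=\max_{t\le T}\rho^{-t}\|x^t-x^*\|$ gives

$$\|x^t-x^*\|\le M\rho^t\qquad\text{for all }t\ge0.$$

The Q-linear inequality $e_{t+1}\le\rho e_t$ also holds for $t\ge T$, both for $e_t=\|x^t-x^*\|$ and for $e_t=f(x^t)-f(x^*)$, because these errors vanish. □

The chain (5) also bounds the number of iterations that change the iterate, uniformly over all runs. Let $K$ be the number of cells. If $t\ge1$ and $x^{t+1}\ne x^t$, uniqueness of the minimizer gives

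$$\mu_{t+1}\le g_t(x^{t+1})<g_t(x^t)=f(x^t)\le\mu_{t-1}.$$

The sequence $\mu_t$ drops at most $K-1$ times, and each drop accounts for at most two such $t$. Including $t=0$, the iterate changes at most $2K-1$ times.

Finally, the hypotheses on $u$ and $\Omega$ served only to give each subproblem a unique solution. Theorem 3.2 therefore holds for any strongly convex $u$ and any nonempty closed convex $\Omega$. If the subproblems are solvable but not uniquely so, as can happen for an SVM with an unregularized bias, Lemma 3.1 still shows that all but finitely many iterates are stationary.

---

¹ The proof in [1] concerns stationary pairs $(x,d)$ of $u(x)-\sum_i d_i(a_i^Tx+b_i)$, with $x\in\Omega$ and $d$ in the simplex. This function is convex in each block, so a pair is stationary exactly when each block is optimal given the other. That is, $d$ is supported on $S(x)$, and $x$ solves (2) for the subgradient $\sum_i d_ia_i$, as in our definition. The stronger notion of directional stationarity for (1) can fail. For $u=x^2/2$ and $v=|x|$, the averaging rule started at $0$ stays at this local maximum (see, e.g., [11, Example 2.2]).

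² As in the proof of [1, Theorem 3.3], $v$ itself is piecewise-linear. The statement would be false if $v$ could have an arbitrary smooth part: $u=x^2/2$, $v=\sqrt{1+x^2}$ and $x^0=1$ give $x^t=(t+1)^{-1/2}$.
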